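# A SHORT CONVERGENCE PROOF FOR THE INEXACT VARIABLE METRIC FORWARD–BACKWARD ALGORITHM WITH EXTRAPOLATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonettini, Rebegoldi and Ruggiero analyzed an inexact, variable metric version of FISTA for convex composite problems in a Hilbert space, with extrapolation parameter $(k-1)/(k+a)$. Assuming that a minimizer exists and that the growth factors of the metric and the weighted errors satisfy summability conditions, they proved an $\mathcal O(1/k^2)$ rate for $a\ge2$, and an $o(1/k^2)$ rate and weak convergence of the iterates for $a>2$. We give a short, self-contained proof of these results under the same assumptions. A rescaling makes the metrics nonincreasing, and every conclusion then comes from one energy inequality. In particular, the $o(1/k^2)$ rate follows by weighting the sum of potential and kinetic energy with $k^3$ instead of $k^2$ and summing once. The proof also gives weak convergence for $a=2$.

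**Key words.** Convex optimization, FISTA, variable metric, inexact proximal operator, convergence rate, weak convergence.

**AMS subject classifications.** 65K05, 90C25.

## 1. Introduction.

We consider the problem

$$\min_{x\in\mathcal H}F(x)\equiv f(x)+g(x),\tag{1.1}$$

where $\mathcal H$ is a real Hilbert space, $f$ is convex and smooth, and $g$ is convex and possibly nonsmooth. Inertial forward–backward methods solve (1.1) by taking a proximal gradient step from the extrapolated point $x^{(k)}+\beta_k(x^{(k)}-x^{(k-1)})$. The idea is due to Nesterov [15]. Beck and Teboulle [7] extended it to (1.1) under the name FISTA and proved that $v_k=F(x^{(k)})-\min F$ is $\mathcal O(1/k^2)$.

For $\beta_k=(k-1)/(k+a)$ with $a>2$, Chambolle and Dossal [12] showed that $\sum_k kv_k<\infty$ and that the iterates converge weakly. Attouch and Peypouquet [2] then obtained $v_k=o(1/k^2)$. Inexact steps were studied in [3, 19, 20] and variable metrics in [8]. Bonettini, Rebegoldi and Ruggiero [9] combined these features with backtracking and a projection of the extrapolated point, and proved that the $o(1/k^2)$ rate and the weak convergence persist. This result is the subject of the present paper.

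The shortest earlier proof of the $o(1/k^2)$ rate that we know is the one in [2]. Let $W_k$ denote the sum of $v_k$ and the kinetic energy, a multiple of $\|x^{(k)}-x^{(k-1)}\|^2$. Starting from $\sum_k kv_k<\infty$, that proof has three steps:

- the series $\sum_k k\|x^{(k)}-x^{(k-1)}\|^2$ converges;
- the sequence $k^2W_k$ has a limit, up to a shift of the weights;
- this limit must be zero.

The extension to general parameters in [1] also passes through the summability of the weighted kinetic energy. In [9], the errors and the metric call for a further preliminary step, the boundedness of $k\|x^{(k)}-x^{(k-1)}\|$. It is obtained by unrolling a second recursion and applying a nonlinear Gronwall lemma from [19] for a second time.

For weak convergence, a simpler approach was found by Jang and Ryu [14] and by Boţ, Fadili and Nguyen [11]. They subtract the energies attached to two minimizers and apply an averaging lemma from [10], which also settles the case $a=2$. An exposition is given in [5], and Salzo [17] treats inexact steps. These arguments use a fixed metric and concern the iterates rather than the $o(1/k^2)$ rate.

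In this paper we prove the convergence results of [9] with the following simplifications.

- **One summation gives the $o(1/k^2)$ rate.** With $t_k=(k+a)/a$, we show that
$$t_k^3W_{k+1}\le t_{k-1}^3W_k+t_kr_k,\qquad\text{where }\sum_k r_k<\infty .$$
Summing and dividing by $t_n$ gives $t_n^2W_{n+1}\to0$. None of the intermediate steps above is needed, so the argument shortens [2] even for exact FISTA.
- **The metric is dealt with once.** After a rescaling, both the norms and the steplengths are nonincreasing, so all recursions telescope.
- **Auxiliary lemmas on sequences are not needed.** One quadratic inequality controls the errors, and an ordinary Cesàro mean replaces the averaging lemma.

Under the assumptions of [9], recalled below, we also obtain a slightly smaller constant in the $\mathcal O(1/k^2)$ bound, and weak convergence for $a=2$.

Several ingredients are borrowed. The energy is that of [7], the summability of $kv_k$ follows [12], and the comparison of two energies comes from [11, 14]. The rescaling is the usual device for proving the Robbins–Siegmund lemma [16], applied here to the metric itself. Our bound on the errors is an elementary form of the Gronwall argument in [17, 19]. We are not aware of an earlier use of the cubic weight to derive the $o(1/k^2)$ rate.

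Section 2 contains the setting and two facts about a single inexact step. Section 3.1 recalls the algorithm, Section 3.2 gives the convergence proof, and Section 4 concludes.

## 2. Problem formulation and preliminaries.

### 2.1. Notations.

For bounded self-adjoint operators on $\mathcal H$, the relation $D_1\preceq D_2$ means that $\langle D_1x,x\rangle\le\langle D_2x,x\rangle$ for every $x$. Given $\eta>0$, let $\mathcal D_\eta$ be the set of such operators with $\eta\mathcal I\preceq D$. For $D\in\mathcal D_\eta$ we write $\|x\|_D^2=\langle Dx,x\rangle$, and $P_{Y,D}$ is the projection in this norm onto a nonempty closed convex set $Y$. For $\epsilon\ge0$ and $x\in\operatorname{dom}(g)$, we write $\xi\in\partial_\epsilon g(x)$ if

$$g(w)\ge g(x)+\langle\xi,w-x\rangle-\epsilon\qquad\forall\,w\in\mathcal H.$$

### 2.2. Problem formulation.

**Assumption 1.**

(i) The function $g:\mathcal H\to\mathbb R\cup\{\infty\}$ is proper, convex and lower semicontinuous.

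(ii) The function $f:\mathcal H\to\mathbb R\cup\{\infty\}$ is convex. It is continuously differentiable, with $L$-Lipschitz gradient, on a closed convex set $Y$ such that $\operatorname{dom}(g)\subseteq Y\subseteq\operatorname{dom}(f)$.

(iii) The set $S$ of minimizers of $F$ is nonempty.

We set $F^*=\min F$. Under Assumption 1, $F$ is convex and lower semicontinuous, hence weakly lower semicontinuous [4].

### 2.3. Basic results on inexact steps.

Fix $y\in Y$, $\alpha>0$ and $D\in\mathcal D_\eta$. The exact forward–backward step from $y$ is the minimizer of

$$\mathcal P(w)=g(w)+\frac1{2\alpha}\|w-y+\alpha D^{-1}\nabla f(y)\|_D^2 .$$

**Definition 2.1.** A point $x\in\operatorname{dom}(g)$ is an *$\epsilon$-approximation* of this step if $\mathcal P(x)\le\min\mathcal P+\epsilon$. A pair $(\bar\epsilon,\hat\epsilon)$ of nonnegative numbers is an *error pair* for $x$ if there are $\xi,e\in\mathcal H$ with

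$$\alpha(\nabla f(y)+\xi)+D(x-y+e)=0,\qquad\xi\in\partial_{\bar\epsilon}g(x),\qquad\|e\|_D^2\le2\alpha\hat\epsilon.\tag{2.1}$$

The next two lemmas are known [9, 18, 19]. We prove them to keep the paper self-contained.

**Lemma 2.1.** *Under Assumption 1, every $\epsilon$-approximation $x$ has an error pair with $\bar\epsilon+\hat\epsilon\le\epsilon$.*

*Proof.* Let $\hat x$ minimize $\mathcal P$, so that $\xi=-\nabla f(y)-D(\hat x-y)/\alpha$ belongs to $\partial g(\hat x)$. Set

$$e=\hat x-x,\qquad\hat\epsilon=\frac{\|e\|_D^2}{2\alpha},\qquad\bar\epsilon=g(x)-g(\hat x)-\langle\xi,x-\hat x\rangle\ge0 .$$

Then (2.1) holds, and expanding the square in $\mathcal P$ gives $\bar\epsilon+\hat\epsilon=\mathcal P(x)-\mathcal P(\hat x)\le\epsilon$. □

**Lemma 2.2.** *Let Assumption 1 hold, let $(\bar\epsilon,\hat\epsilon)$ be an error pair for $x$, and suppose that*

$$f(x)\le f(y)+\langle\nabla f(y),x-y\rangle+\frac1{2\alpha}\|x-y\|_D^2.\tag{2.2}$$

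*Then, for all $w\in\operatorname{dom}(g)$,*

$$2\alpha(F(x)-F(w))+\|w-x\|_D^2\le\|w-y\|_D^2+2\alpha\bar\epsilon+2\sqrt{2\alpha\hat\epsilon}\,\|w-x\|_D.\tag{2.3}$$

*Proof.* Combine (2.2) with $f(w)\ge f(y)+\langle\nabla f(y),w-y\rangle$ and $\xi\in\partial_{\bar\epsilon}g(x)$, and then use (2.1):

$$\begin{aligned}2\alpha(F(x)-F(w))&\le2\alpha\langle\nabla f(y)+\xi,x-w\rangle+\|x-y\|_D^2+2\alpha\bar\epsilon\\&=\|w-y\|_D^2-\|w-x\|_D^2+2\langle De,w-x\rangle+2\alpha\bar\epsilon .\end{aligned}$$

The Cauchy–Schwarz inequality gives (2.3). □

## 3. Algorithm and convergence analysis.

### 3.1. The algorithm iSFBEM.

The method of [9] is the following.

> **Algorithm 1.** The data are $\alpha_{-1}>0$, $\delta\in(0,1)$, $x^{(-1)}=x^{(0)}\in Y$, numbers $\beta_k,\epsilon_k\ge0$ and operators $D_k\in\mathcal D_\eta$. For $k=0,1,2,\dots$
>
> STEP 1. Let $y^{(k)}=P_{Y,D_k}\big(x^{(k)}+\beta_k(x^{(k)}-x^{(k-1)})\big)$.
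>
> STEP 2. For $\alpha=\alpha_{k-1},\ \delta\alpha_{k-1},\ \delta^2\alpha_{k-1},\dots$, compute an $\epsilon_k$-approximation $x$ of the step from $y=y^{(k)}$ with parameters $\alpha$ and $D=D_k$, until (2.2) holds.
>
> STEP 3. Let $\alpha_k=\alpha$ and $x^{(k+1)}=x$.

Since $\nabla f$ is $L$-Lipschitz on the convex set $Y$, the test (2.2) is passed whenever $\alpha\le\eta/L$. Hence Step 2 terminates, and

$$0<\underline\alpha:=\min\{\alpha_{-1},\delta\eta/L\}\le\alpha_{k+1}\le\alpha_k\qquad\forall\,k\ge0.$$

### 3.2. Convergence analysis.

The remaining hypotheses are those of [9].

**Assumption 2.** We have $D_{k+1}\preceq(1+\eta_k)D_k$, where $\eta_k\ge0$ and $\sum_k\eta_k<\infty$.

**Assumption 3.** For some $a\ge2$, we have $\beta_0=0$ and $\beta_k=(k-1)/(k+a)$ for $k\ge1$.

**Assumption 4.** The points $x^{(k+1)}$ have error pairs $(\bar\epsilon_k,\hat\epsilon_k)$ such that

$$A=\sum_{k\ge0}(k+1)\sqrt{2\alpha_0\hat\epsilon_k}<\infty,\qquad B=\sum_{k\ge0}(k+1)^2\alpha_0\bar\epsilon_k<\infty.$$

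The error pairs will enter the analysis only through (2.3).

#### 3.2.1. The fundamental inequality.

Let $C_k=\prod_{i<k}(1+\eta_i)$, so that $1=C_0\le C_k\le C:=\prod_{i\ge0}(1+\eta_i)<\infty$. We rescale the metric and the steplength by setting

$$Q_k=D_k/C_k,\qquad\|\cdot\|_k=\|\cdot\|_{Q_k},\qquad\tau_k=2\alpha_k/C_k.$$

Both are now nonincreasing and bounded away from zero:

$$(\eta/C)\,\mathcal I\preceq Q_{k+1}\preceq Q_k\preceq D_0,\qquad2\underline\alpha/C\le\tau_{k+1}\le\tau_k.\tag{3.1}$$

For $k\ge0$ define

$$t_k=\frac{k+a}a,\qquad v_k=F(x^{(k)})-F^*,\qquad\lambda_k=t_k\sqrt{2\alpha_0\hat\epsilon_k},\qquad\mu_k=\alpha_0t_k^2\bar\epsilon_k.$$

The value $v_k$ is finite for $k\ge1$. Since $t_k\le k+1$, we have $\sum_k\lambda_k\le A$ and $\sum_k\mu_k\le B$.

Set $z^{(0)}=x^{(0)}$ and $z^{(k+1)}=x^{(k)}+t_k(x^{(k+1)}-x^{(k)})$. As $\beta_k=(t_{k-1}-1)/t_k$ for $k\ge1$, we have for all $k\ge0$

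$$x^{(k+1)}=x^{(k)}+\frac{z^{(k+1)}-x^{(k)}}{t_k},\qquad y^{(k)}=P_{Y,D_k}\Big(x^{(k)}+\frac{z^{(k)}-x^{(k)}}{t_k}\Big).\tag{3.2}$$

Finally, for $p\in\operatorname{dom}(g)$, define the energy

$$E_0(p)=\|x^{(0)}-p\|_0^2,\qquad E_{k+1}(p)=\tau_kt_k^2v_{k+1}+\|z^{(k+1)}-p\|_k^2.$$

**Lemma 3.1.** *Let Assumptions 1–4 hold. For all $k\ge0$ and $p\in\operatorname{dom}(g)$,*

$$E_{k+1}(p)\le\tau_kt_k\big[(t_k-1)v_k+F(p)-F^*\big]+\|z^{(k)}-p\|_k^2+2\mu_k+2\lambda_k\|z^{(k+1)}-p\|_k,\tag{3.3}$$

*where the term $(t_k-1)v_k$ is omitted for $k=0$.*

*Proof.* Let $w=x^{(k)}+(p-x^{(k)})/t_k$, which equals $p$ when $k=0$. By convexity, $w\in\operatorname{dom}(g)\subseteq Y$ and

$$t_k(F(w)-F^*)\le(t_k-1)v_k+F(p)-F^*.$$

By (3.2) and the nonexpansiveness of the projection,

$$t_k\|w-x^{(k+1)}\|_k=\|z^{(k+1)}-p\|_k,\qquad t_k\|w-y^{(k)}\|_k\le\|z^{(k)}-p\|_k.$$

Write (2.3) for the $k$-th step, multiply it by $t_k^2/C_k$, and insert these three relations. In the error terms use $\alpha_k/C_k\le\alpha_0$. □

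We shall apply (3.3) first with $p\in S$ and then with $p=x^{(k)}$.

#### 3.2.2. The $\mathcal O(1/k^2)$ rate.

**Theorem 3.1.** *Let Assumptions 1–4 hold, let $p\in S$, and set $R=2A+\big(\|x^{(0)}-p\|_{D_0}^2+2B\big)^{1/2}$. Then*

$$F(x^{(k+1)})-F^*\le\frac{Ca^2R^2}{2\underline\alpha\,(k+a)^2}\qquad\forall\,k\ge0.\tag{3.4}$$

*Moreover, $E_k(p)$ converges, and the sequences $\{x^{(k)}\}$ and $\{z^{(k)}\}$ are bounded. If $a>2$, then $\sum_{k\ge1}\tau_kt_kv_k<\infty$.*

*Proof.* Write $E_k=E_k(p)$, $\sigma_0=0$, and $\sigma_k=(1-2/a)\tau_kt_kv_k\ge0$ for $k\ge1$. From $t_{k-1}=t_k-1/a$ we get $t_k(t_k-1)\le t_{k-1}^2-(1-2/a)t_k$. Therefore (3.3) and (3.1) give

$$E_{k+1}+\sigma_k\le E_k+2\mu_k+2\lambda_k\sqrt{E_{k+1}}\qquad\forall\,k\ge0.\tag{3.5}$$

Let $R_n=\max_{k\le n}\sqrt{E_k}$. Summing (3.5) up to an index where this maximum is attained yields $R_n^2\le E_0+2B+2AR_n$, whence $R_n\le R$.

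Thus $E_k\le R^2$ for every $k$. By (3.1), this proves (3.4) and the boundedness of $\{z^{(k)}\}$. By (3.2), each $x^{(k)}$ is a convex combination of $z^{(0)},\dots,z^{(k)}$, so $\{x^{(k)}\}$ is bounded too.

Finally, (3.5) shows that the nonnegative sequence $E_k+2\sum_{i\ge k}(\mu_i+R\lambda_i)$ decreases by at least $\sigma_k$ at step $k$. Hence $E_k$ converges and $\sum_k\sigma_k<\infty$. □

**Remark 3.1.** The bound in [9, Theorem 3.1] is (3.4) with $\underline\alpha=\delta\eta/L$, which presupposes $\alpha_{-1}\ge\delta\eta/L$, and with $R$ replaced by $\|x^{(0)}-p\|_{D_0}+2\sqrt C A+\sqrt{2B}$. This number is at least $R$, so (3.4) implies that bound.

#### 3.2.3. The $o(1/k^2)$ rate.

**Theorem 3.2.** *Let Assumptions 1–4 hold with $a>2$. Then*

$$F(x^{(k)})-F^*=o(1/k^2)\qquad\text{and}\qquad\|x^{(k)}-x^{(k-1)}\|=o(1/k).$$

*Proof.* Set $W_{k+1}=\tau_kv_{k+1}+\|x^{(k+1)}-x^{(k)}\|_k^2$. For $k\ge1$, inequality (3.3) with $p=x^{(k)}$ reads

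$$t_k^2W_{k+1}\le\tau_kt_k^2v_k+(t_{k-1}-1)^2\|x^{(k)}-x^{(k-1)}\|_k^2+\rho_k,$$

where $\rho_k=2\mu_k+2\lambda_k\|z^{(k+1)}-x^{(k)}\|_k$. Multiply by $t_k$. Since $1\le t_{k-1}\le t_k\le t_{k-1}+1$, we have

$$t_k^3\le t_{k-1}^3+3t_k^2,\qquad t_k(t_{k-1}-1)^2\le t_{k-1}^3.$$

Together with (3.1), this gives

$$t_k^3W_{k+1}\le t_{k-1}^3W_k+t_kr_k,\qquad r_k=3\tau_kt_kv_k+\rho_k.$$

Summing over $k=1,\dots,n$ and dividing by $t_n$, we obtain

$$t_n^2W_{n+1}\le\frac{W_1}{t_n}+\sum_{k=1}^n\frac{t_k}{t_n}\,r_k.\tag{3.6}$$

By Theorem 3.1, $\tau_kt_kv_k$ is summable and $\|z^{(k+1)}-x^{(k)}\|_k$ is bounded, so $\sum_kr_k<\infty$. Each weight $t_k/t_n$ is at most $1$ and tends to $0$ as $n\to\infty$. By dominated convergence, the right-hand side of (3.6) tends to $0$. The lower bounds in (3.1) now give both rates. □

**Remark 3.2.** The summability of $k\|x^{(k)}-x^{(k-1)}\|^2$, an intermediate step in [2, 9], is here a consequence. Indeed, divide (3.6) by $t_n$, sum over $n$, and use $\sum_{n\ge k}t_n^{-2}\le a/t_{k-1}\le2a/t_k$. This gives $\sum_{n\ge1}t_nW_{n+1}\le aW_1+2a\sum_kr_k$.

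#### 3.2.4. Weak convergence of the iterates.

The last proof adapts the comparison of energies in [11, 14] to a variable metric. It does not use Theorem 3.2.

**Theorem 3.3.** *Let Assumptions 1–4 hold, with any $a\ge2$. Then $\{x^{(k)}\}$ converges weakly to a minimizer of $F$.*

*Proof.* The sequence is bounded. By (3.4) and weak lower semicontinuity, its weak sequential cluster points lie in $S$. Let $p$ and $q$ be two of them and set $d=p-q$. It suffices to show that $d=0$.

For $m\ge k$ we have $0\preceq Q_k-Q_m\preceq D_0$, and hence

$$\|Q_kd-Q_md\|^2\le\|D_0\|\,\big(\|d\|_k^2-\|d\|_m^2\big).$$

Since $\|d\|_k$ is nonincreasing, $Q_kd$ is a Cauchy sequence (this is the classical argument for monotone operator sequences; see also [13]). Its limit $h$ satisfies $\langle h,d\rangle\ge(\eta/C)\|d\|^2$.

By Theorem 3.1, the difference

$$E_{k+1}(q)-E_{k+1}(p)=\langle Q_kd,\,2z^{(k+1)}-p-q\rangle$$

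converges. As $\{z^{(k)}\}$ is bounded and $Q_kd\to h$, it follows that $\langle h,z^{(k)}\rangle$ has a limit $\ell$.

Let $s_k=|\langle h,x^{(k)}\rangle-\ell|$. The first identity in (3.2) and $0\le t_k-1\le t_{k-1}$ give

$$t_ks_{k+1}\le t_{k-1}s_k+|\langle h,z^{(k+1)}\rangle-\ell|\qquad\forall\,k\ge1.$$

Summing, and using $t_n\ge n/a$, we get

$$s_{n+1}\le\frac an\Big(s_1+\sum_{k=1}^n|\langle h,z^{(k+1)}\rangle-\ell|\Big)\longrightarrow0.$$

Consequently $\langle h,p\rangle=\ell=\langle h,q\rangle$. Thus $\langle h,d\rangle=0$, and $d=0$. □

**Remark 3.3.** In [9, Theorem 3.3], weak convergence is stated for $a>2$ and under a uniform upper bound on the operators $D_k$. That bound is automatic, because $D_k\preceq CD_0$ by (3.1).

The results can also be stated in terms of the tolerances $\epsilon_k$.

**Corollary 3.1.** *Let Assumptions 1–3 hold. Suppose either that $\epsilon_k=\mathcal O(1/k^\nu)$ with $\nu>4$, or that $\epsilon_k=\mathcal O(1/k^\nu)$ with $\nu>3$ and $(\epsilon_k,0)$ is an error pair for $x^{(k+1)}$ for every $k$. Then $F(x^{(k)})-F^*=\mathcal O(1/k^2)$ and $\{x^{(k)}\}$ converges weakly to a minimizer. If $a>2$, then also $F(x^{(k)})-F^*=o(1/k^2)$ and $\|x^{(k)}-x^{(k-1)}\|=o(1/k)$.*

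*Proof.* Assumption 4 holds by Lemma 2.1 in the first case and directly in the second. Apply Theorems 3.1–3.3. □

## 4. Conclusions.

Under Assumptions 1–4, the convergence theory of [9] reduces to inequality (3.3). Taking $p$ to be a minimizer gives the $\mathcal O(1/k^2)$ bound, and comparing two minimizers gives weak convergence, in both cases for $a\ge2$. Taking $p$ to be the current iterate gives the $o(1/k^2)$ rate for $a>2$.

The conclusions have known limits, already for exact steps and a fixed metric. Weak convergence cannot be replaced by strong convergence [6], and the factor $o(1)$ in the rate admits no decay bound common to all objectives [21]. Our argument makes no claim about the $o(1/k^2)$ rate for $a=2$, where the term $\sigma_k$ in (3.5) vanishes.

## REFERENCES

[1] H. Attouch and A. Cabot, *Convergence rates of inertial forward-backward algorithms*, SIAM J. Optim., 28 (2018), pp. 849–874.

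[2] H. Attouch and J. Peypouquet, *The rate of convergence of Nesterov's accelerated forward-backward method is actually faster than $1/k^2$*, SIAM J. Optim., 26 (2016), pp. 1824–1834.

[3] J.-F. Aujol and Ch. Dossal, *Stability of over-relaxations for the forward-backward algorithm, application to FISTA*, SIAM J. Optim., 25 (2015), pp. 2408–2433.

[4] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[5] H. H. Bauschke and W. M. Moursi, *Understanding FISTA's weak convergence: A step-by-step introduction to the 2025 milestone*, arXiv:2601.15398, 2026.

[6] H. H. Bauschke and T. T. Tung, *FISTA converges only weakly*, arXiv:2612.10287, 2026.

[7] A. Beck and M. Teboulle, *A fast iterative shrinkage-thresholding algorithm for linear inverse problems*, SIAM J. Imaging Sci., 2 (2009), pp. 183–202.

[8] S. Bonettini, F. Porta, and V. Ruggiero, *A variable metric forward-backward method with extrapolation*, SIAM J. Sci. Comput., 38 (2016), pp. A2558–A2584.

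[9] S. Bonettini, S. Rebegoldi, and V. Ruggiero, *Inertial variable metric techniques for the inexact forward–backward algorithm*, SIAM J. Sci. Comput., 40 (2018), pp. A3180–A3210.

[10] R. I. Boţ, E. Chenchene, E. R. Csetnek, and D. A. Hulett, *Accelerating diagonal methods for bilevel optimization: Unified convergence via continuous-time dynamics*, arXiv:2505.14389, 2025.

[11] R. I. Boţ, J. Fadili, and D.-K. Nguyen, *The iterates of Nesterov's accelerated algorithm converge in the critical regimes*, arXiv:2510.22715, 2025.

[12] A. Chambolle and Ch. Dossal, *On the convergence of the iterates of the "Fast Iterative Shrinkage/Thresholding Algorithm"*, J. Optim. Theory Appl., 166 (2015), pp. 968–982.

[13] P. L. Combettes and B. C. Vũ, *Variable metric quasi-Fejér monotonicity*, Nonlinear Anal., 78 (2013), pp. 17–31.

[14] U. Jang and E. K. Ryu, *Point convergence of Nesterov's accelerated gradient method: An AI-assisted proof*, arXiv:2510.23513, 2025.

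[15] Y. Nesterov, *A method of solving a convex programming problem with convergence rate $O(1/k^2)$*, Soviet Math. Dokl., 27 (1983), pp. 372–376.

[16] H. Robbins and D. Siegmund, *A convergence theorem for non negative almost supermartingales and some applications*, in Optimizing Methods in Statistics, Academic Press, 1971, pp. 233–257.

[17] S. Salzo, *The iterates of FISTA converge even under inexact computations and stochastic gradients*, arXiv:2511.12665, 2025.

[18] S. Salzo and S. Villa, *Inexact and accelerated proximal point algorithms*, J. Convex Anal., 19 (2012), pp. 1167–1192.

[19] M. Schmidt, N. Le Roux, and F. Bach, *Convergence rates of inexact proximal-gradient methods for convex optimization*, arXiv:1109.2415, 2011.

[20] S. Villa, S. Salzo, L. Baldassarre, and A. Verri, *Accelerated and inexact forward-backward algorithms*, SIAM J. Optim., 23 (2013), pp. 1607–1633.

[21] Y. Yang, X. Dai, W. Deng, Y. Shi, F. Xu, and T. Wu, *No universal remainder rate for Chambolle–Dossal acceleration*, arXiv:2609.31557, 2026.
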